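# The Optimality Threshold of MDS Coding in Single-Server Multi-Message Private Information Retrieval with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who knows $M$ of the $K$ messages on a server wants $N$ others and must hide which ones. Downloading $K-M$ MDS-coded combinations always suffices. Li and Gastpar asserted that this is optimal for every $M$ once $N$ exceeds about $\sqrt K$. We show that this is false, and that the true threshold is $K/3-O(\log K)$. We allow all zero-error schemes, linear or not, with arbitrary message length. For $M\ge N$, MDS coding is optimal exactly when $K<K^*(M,N)$, where
$$M+2N+1\le K^*(M,N)\le M+2N+1+CN2^{-(M-N)}$$
and $C$ is an absolute constant. Thus, for $M>N+\log_2(CN)$, it is optimal if and only if $K\le M+2N$. The schemes behind this result may use exponentially long messages and save only a tiny fraction of a message. We obtain larger savings for smaller demands. If $M\ge20N\log_2(8N)$, a scalar-linear scheme saves a whole message as soon as $K>M+2N$. If $N=o(K)$ and $M\ge N$, a constant fraction of the download can be saved exactly when $(K-M)/N$ exceeds $2$ by a constant. Finally, scalar-linear schemes are strictly suboptimal for $(K,M,N)=(8,3,2)$.

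## I. Introduction

A single server holds $K$ independent messages. A user has $M$ of them as side information and wants $N$ more. The server must learn nothing about the set of demanded indices, but it may learn about the side information. The user can always request $K-M$ parity symbols of an MDS code and recover the entire database. We call this the *MDS scheme*. This paper asks for which $(K,M,N)$ the user can do better.

### A. Related Work

Private information retrieval (PIR) originates in [1], and its multi-server capacity was found in [2]. Kadhe et al. [3] introduced the single-server problem with side information and solved it for $N=1$.

The multi-message problem was posed independently by Heidarzadeh et al. [4] and by Li and Gastpar [5]. Both papers show that the MDS scheme is optimal for $N>M$. For $N\le M$, both partition the messages into blocks and use an MDS code in each block. These schemes give no saving when $K-M\le N^2$. Their optimality is left open in [4] and asserted in [5]. In particular, [5, Theorem 2] states that the MDS scheme is optimal whenever $K-M\le N^2+N$, and the appendix of [5] claims this for nonlinear schemes too. The main converse of [5] reduces to schemes made of disjoint MDS blocks. Our results show that this reduction loses optimality.

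Kadhe, Heidarzadeh, Sprintson and Koyluoglu [6] proved that scalar-linear schemes are equivalent to linear codes with cooperative locality. They deduced the scalar-linear lower bound $\lceil NK/(M+N)\rceil$ for $M\ge N$. Codes with cooperative locality were introduced by Rawat, Mazumdar and Vishwanath [7], who constructed them from high-girth graphs and from expanders. Through [6], those codes already beat the partition schemes for some parameters with $M/N$ large. They do not locate the boundary of the region where the MDS scheme is optimal.

We borrow four tools. The necessary condition and the closure argument in Section III come from [4]. The random relabeling in Section IV comes from [6]. Aligning interference and then projecting generically is familiar from index coding [8]. Repair by sparse checks, used in the Appendix, follows [7], [9].

### B. Contributions

1. We give a combinatorial criterion, valid for all $(K,M,N)$, for the existence of a zero-error scheme that beats the MDS scheme.
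2. We find the exact boundary $K=M+2N$ for all $M>N+\log_2(CN)$. In the remaining strip $N\le M\le N+\log_2(CN)$, we locate it to within $CN2^{-(M-N)}$. This replaces the threshold $\sqrt K$ by $K/3-O(\log K)$.
3. We show that a whole message is saved just beyond the boundary when $M\ge20N\log_2(8N)$. For $N=o(K)$ and $M\ge N$, the same boundary governs constant-factor savings.
4. We exhibit an instance in which splitting messages into several symbols strictly reduces the optimal download.

## II. System Model and Definition

Throughout, $N\ge1$, $K\ge M+N$, and $\log$ is to base $2$. An *$N$-set* is a subset of $[K]=\{1,\dots,K\}$ of size $N$.

The messages $X_1,\dots,X_K$ are independent and uniform on a finite alphabet, which the scheme may choose. Entropy is normalized so that $H(X_i)=1$. The demand $\mathcal W$ is a uniform $N$-set. Given $\mathcal W$, the side information $\mathcal S$ is a uniform $M$-set disjoint from it. The user sends a discrete random query $Q$, with $(\mathcal W,\mathcal S,Q)$ independent of the messages. The answer $A$ is a function of $Q$ and the messages. We require:

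1. **Retrieval Condition:** $H(X_{\mathcal W}\mid A,Q,X_{\mathcal S},\mathcal W,\mathcal S)=0$.
2. **Privacy Condition:** $I(\mathcal W;Q)=0$.

The download of a scheme is $H(A\mid Q)$, and $R^*=R^*(K,M,N)$ is its infimum over all schemes. The MDS scheme gives $R^*\le K-M$. A scheme is *scalar-linear* if each message is one element of a finite field and each answer is linear over that field.

**Definition 1 (Shielding family).** A family $\mathcal T$ of nonempty subsets of $[K]$ is *shielding* for $(K,M,N)$ if, for every $N$-set $W$, there is an $M$-set $S_W$ disjoint from $W$ such that

- (S1) every member of $\mathcal T$ that meets $W$ also meets $S_W$;
- (S2) some member of $\mathcal T$ is disjoint from $S_W$.

**Example 1.** Let $(K,M,N)=(8,3,2)$ and index the messages by $\mathbb Z_8$. Let $\mathcal T$ consist of the eight translates of $T_0=\{0,1,3\}$, which form the Möbius–Kantor configuration. If $W$ is one of
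$$\{4,5\},\quad\{5,7\},\quad\{4,7\},\quad\{2,6\},$$
then $T_0$ is the only member contained in $W\cup T_0$. So the complement of $W\cup T_0$ serves as $S_W$. These pairs have differences $1,2,3,4$, so every pair is a translate of one of them. Hence $\mathcal T$ is shielding.

## III. Main Result

Let $K^*(M,N)$ be the least $K$ with $R^*(K,M,N)<K-M$, or $\infty$ if there is none.

**Theorem 1.** *The MDS scheme is optimal if and only if $K<K^*(M,N)$. If $M<N$, then $K^*=\infty$. There is an absolute constant $C$ such that, for all $M\ge N$,*
$$M+2N+1\le K^*(M,N)\le M+2N+1+CN2^{-(M-N)}.\tag{1}$$
*In particular, if $M>N+\log(CN)$, then $R^*=K-M$ if and only if $K\le M+2N$.*

The case $M<N$ is known [4], [5] and is included for completeness.

**Corollary 1.** *If $N\ge K/3$, the MDS scheme is optimal for every $M$. If $3N+1+\log(CN)<K$, it is not optimal for $M=K-2N-1$.*

The saving guaranteed by Theorem 1 is positive but may be exponentially small in $K$. The next theorem, proved in the Appendix, gives larger savings in smaller regions.

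**Theorem 2.** *Let $M\ge N$. Over a suitable finite field, there is a scalar-linear scheme with download at most*

- *(a) $K-M-1$, if $M\ge20N\log(8N)$ and $K\ge M+2N+1$;*
- *(b) $2N+80N\,\frac{K-M}{K}\log\frac{8K}{N}$, if $M\ge K/2$;*
- *(c) $\frac{119}{120}(K-M)$, if $K-M\ge2^{15}N$.*

**Remark 1.** By (a) and Lemma 1 below, $R^*=2N$ when $K=M+2N+1$ and $M\ge20N\log(8N)$. For every $N\ge2$, this contradicts [5, Theorem 2].

We prove Theorem 1 through four lemmas. For a query value $\omega$ of positive probability, write $A_\omega$ for the corresponding answer, viewed as a function of the messages.

**Lemma 1.** *For every $\omega$ and every $N$-set $W$, there is an $M$-set $S_W$ disjoint from $W$ such that $(A_\omega,X_{S_W})$ determines $X_W$. Moreover,*
$$R^*\ge\min\{K-M,\,2N\}.$$

*Proof.* By privacy, $\Pr(\mathcal W=W\mid Q=\omega)>0$. Choose $S_W$ so that $(W,S_W,\omega)$ has positive probability, and apply the Retrieval Condition.

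For the bound, fix $W$ and choose a set $Z$ of size $\min\{K-M-N,N\}$ disjoint from $W\cup S_W$. Since $Z$ lies in some $N$-set, $(A_\omega,X_{[K]\setminus Z})$ determines $X_Z$. Hence
$$H(A_\omega)\ge H(A_\omega\mid X_{S_W})=N+H(A_\omega\mid X_{S_W},X_W)\ge N+H(A_\omega\mid X_{[K]\setminus Z})=N+|Z|.$$
Average over $\omega$. ∎

**Lemma 2.** *$R^*<K-M$ if and only if a shielding family exists. If each index lies in at most $L$ members of a shielding family, then $R^*\le K-M-1/L$.*

*Proof.* Suppose $R^*<K-M$. Then some query of some scheme has $H(A_\omega)<K-M$. Let $\mathrm{cl}(S)$ be the set of indices $i$ such that $(A_\omega,X_S)$ determines $X_i$. If $|S|=M$, then $\mathrm{cl}(S)\ne[K]$, since otherwise $H(A_\omega)\ge K-M$. With the sets $S_W$ of Lemma 1, put
$$\mathcal T=\{[K]\setminus\mathrm{cl}(S_W):\ |W|=N\}.$$
The members are nonempty and (S2) holds. If the member $[K]\setminus\mathrm{cl}(S_{W'})$ misses $S_W$, then $S_W\subseteq\mathrm{cl}(S_{W'})$. This gives $W\subseteq\mathrm{cl}(S_{W'})$, so the member misses $W$. Thus (S1) holds.

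Conversely, let $\mathcal T$ be shielding. Split each message into $L$ field symbols. For each $i$, assign distinct symbols of message $i$ to the members containing $i$. Let $v_T\in(\mathbb F^L)^K$ be the indicator vector of the symbols assigned to $T$, and let $V$ be the span of these vectors.

The $v_T$ have disjoint supports. Hence the vectors of $V$ that vanish on $S_W$ form the span of $\{v_T:T\cap S_W=\emptyset\}$. This space is nonzero by (S2), and it vanishes on $W$ by (S1). Theorem 3 in Section IV turns such a space $V$ into a scheme with download at most $K-M-1/L$. ∎

**Lemma 3.** *Let $\mathcal T$ be shielding for $(K,M,N)$. Then*

- *(i) $M\ge N$ and $K\ge M+2N+1$;*
- *(ii) $\mathcal T$ is shielding for $(K+1,M,N)$ and for $(K+1,M+1,N)$.*

*Proof.* (i) A member of size at most $N$ would lie inside some $W$ and violate (S1). The member in (S2) therefore has at least $N+1$ elements. It misses $S_W$, and by (S1) it misses $W$. So $K\ge M+2N+1$.

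Suppose $M<N$. Among the sets $S_W$, choose $S$ meeting the largest number of members. Take an index $i$ in a member missed by $S$, and an $N$-set $W'\supseteq S\cup\{i\}$. By (S1), $S_{W'}$ meets more members than $S$, a contradiction.

(ii) Given an $N$-set $W\subseteq[K+1]$, choose an $N$-set $W_0\subseteq[K]$ containing $W\cap[K]$. For $(K+1,M,N)$, use $S_{W_0}$. For $(K+1,M+1,N)$, add to $S_{W_0}$ the unique element of $(W_0\cup\{K+1\})\setminus W$. A member that misses $S_{W_0}$ misses $W_0\cup\{K+1\}$, so (S2) is preserved. ∎

It remains to construct shielding families. We take random sets of size $N+1$, dense enough that every demand misses many of them. They must also be sparse enough that the complement of $S_W$ can avoid all members meeting $W$. Each extra unit of $M-N$ roughly halves the expected number of such conflicts.

**Lemma 4.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, and let $a$ be an integer with $32\le a\le\log N+13$. Put $\rho=N2^{-a}$ and*
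$$b=\begin{cases}0,&\rho\le2^{-12},\\ \lceil2^{18}\rho\rceil,&\text{otherwise}.\end{cases}$$
*Then a shielding family exists for $M=N+a$ and $K=M+2N+1+b$.*

*Proof.* All asymptotic estimates are as $N\to\infty$, uniformly in $a$. Since $b\le2^{19}\rho$ and $a\ge32$, we have $ab\le N/256$. Thus, for large $N$,
$$a(a+b)\le N/100.\tag{2}$$
Set
$$t=N+1,\qquad u=K-M=2N+1+b,\qquad n=K-N=u+a.$$
Include each $t$-set in $\mathcal T$ independently with probability
$$p=\frac{80N}{\binom nt}\le\frac{80N(N+1)}{4^N}.$$
The expected number of members inside a given $u$-set is $\mu=p\binom ut$. By (2),
$$\mu\le80N\Big(\frac{n-t}{n}\Big)^a\le80\rho\Big(1+\frac{a+b}{N}\Big)^a\le81\rho.$$
If $b=0$, this gives $\mu\le1/40$. If $b>0$, then $b\ge64$ and $b\ge16\mu$. In both cases,
$$\mu e^{-b/10}\le1/40.\tag{3}$$

Fix an $N$-set $W$. A *pair* $(T,B)$ consists of disjoint subsets of $[K]\setminus W$ with $|T|=t$ and $|B|=b$. A $t$-set $T'$ *blocks* the pair if it meets $W$ and lies in $W\cup T\cup B$. It blocks *lightly* if $|T'\cap B|\le b/4$, and *heavily* otherwise.

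If $T\in\mathcal T$ and no member blocks $(T,B)$, then $S_W=[K]\setminus(W\cup T\cup B)$ has size $M$ and satisfies (S1) and (S2). We show that, with high probability, every $W$ has such a pair.

*Step 1: many pairs escape light blocking.* Let $y(T')$ be the fraction of pairs that $T'$ blocks lightly, and put $Y=\sum_{T'\in\mathcal T}y(T')$.

We use Hoeffding's inequality [10]. If $b$ elements are drawn without replacement from a population with marked fraction $\alpha$, then at most $(\alpha-\tau)b$ are marked with probability at most $e^{-2\tau^2b}$. Since $t/u\ge0.49$, a given pair has at most $\binom ut e^{-b/10}$ possible light blockers. By (3), $\mathbb EY\le1/40$.

If $i=|T'\setminus W|$, then $i\ge1$ and, by (2),
$$y(T')\le\Big(\frac{t+b}{n}\Big)^i\le0.51^i.$$
Put $\theta=N\ln9$. A set with $\theta y(T')>1$ must have $i=O(\log N)$. There are at most $K^{2i}$ sets for each $i$, so there are $e^{O(\log^2N)}$ such sets in all. Each has $e^{\theta y(T')}\le9^{0.51N}\le3.1^N$. For all other sets, $e^{\theta y(T')}-1\le2\theta y(T')$. Therefore
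$$\ln\mathbb Ee^{\theta Y}\le p\sum_{T'}\big(e^{\theta y(T')}-1\big)\le2\theta\,\mathbb EY+p\,e^{O(\log^2N)}3.1^N\le\frac{\theta}{20}+o(1).$$
Markov's inequality gives
$$\Pr(Y\ge19/20)\le2\cdot9^{-0.9N}\le2\cdot7.2^{-N}.\tag{4}$$

*Step 2: some member is good.* Call a $t$-set $T\subseteq[K]\setminus W$ *good for $W$* if, for at least a fraction $1/40$ of the sets $B$, no member blocks $(T,B)$ lightly. If $Y<19/20$, more than $1/20$ of all pairs escape light blocking. Then more than $\binom nt/40$ sets are good.

Both $Y$ and goodness depend only on the members that meet $W$. Condition on these members and suppose $Y<19/20$. The probability that no good set belongs to $\mathcal T$ is then at most
$$e^{-p\binom nt/40}=e^{-2N}\le7.2^{-N}.\tag{5}$$
By (2), the number of demands is
$$\binom KN\le3^N(3/2)^{K-N}\le1.5\cdot6.8^N.$$
By (4), (5) and the union bound, with probability $1-o(1)$ every $W$ has a good member. If $b=0$, all blocking is light and the proof is complete.

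*Step 3: heavy blocking.* Let $b>0$ and fix $W$ and $T$. Reveal which $t$-sets $T'$ with $|T'\setminus(W\cup T)|\le b/4$ belong to $\mathcal T$. This reveals all light blockers of the pairs $(T,B)$ and none of their possible heavy blockers. Suppose $T$ turns out to be good.

The sets $B$ range over the $b$-subsets of a set of size $M+b\ge N$. The fraction of them that meet a given one in more than $b/4$ elements is at most
$$2^b(b/N)^{b/4}=(16b/N)^{b/4}.$$
We can therefore greedily choose
$$J\ge\frac1{40}\Big(\frac N{16b}\Big)^{b/4}$$
sets $B$ that escape light blocking and have pairwise intersections of size at most $b/4$.

No $t$-set can heavily block two of these $J$ pairs, since its part outside $W\cup T$ would lie in both sets $B$. So the pairs are unblocked independently, each with probability at least $(1-p)^{\binom ut}\ge e^{-2\mu}$.

By (2), $N/(16b)>e$. Since $b\ge16\mu$, we get $(N/16b)^{b/8}\ge e^{2\mu}$. The function $x\mapsto(N/16x)^{x/8}$ is increasing on $[16,N/100]$, so also $(N/16b)^{b/8}\ge(N/256)^2$. Hence
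$$\Pr(T\text{ is good and every }(T,B)\text{ is blocked})\le\exp(-Je^{-2\mu})\le\exp\Big(-\frac{N^2}{40\cdot256^2}\Big).$$
There are at most $3^K\le3^{4N}$ choices of $(W,T)$. So with probability $1-o(1)$, every good set for every demand extends to an unblocked pair. Together with Step 2, this proves the lemma. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give the first two statements and the lower bound in (1). They also show that
$$\delta(a)=K^*(N+a,N)-(3N+a+1)$$
is nonnegative and nonincreasing in $a\ge0$. By Theorem 2(c), $\delta(0)\le2^{15}N$.

Take $N_0\ge2^{20}$ and let $N\ge N_0$. There are three ranges.

- For $a<32$, we have $\delta(a)\le2^{15}N\le2^{47}N2^{-a}$.
- For $32\le a\le\log N+13$, Lemma 4 gives $\delta(a)\le2^{19}N2^{-a}$.
- Lemma 4 also gives $\delta(\lceil\log N\rceil+12)=0$, so $\delta$ vanishes for all larger $a$.

For $N<N_0$, Theorem 2(a) gives $\delta(a)=0$ once $a\ge20N_0\log(8N_0)$. The finitely many remaining cases are absorbed into $C$. ∎

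**Remark 2.** The proof shows that, for large $N$, the boundary is exact already when $M\ge N+\log N+12$. Some error term is needed in (1), because $K^*(N,N)>3N+1$ for $N\ge2$.

To see this, suppose a shielding family exists with $M=N$ and $K=3N+1$. The complement of $S_W$ is $W\cup T$, where $T$ has size $N+1$ and is the only member it contains. So $W\mapsto S_W$ is injective, hence bijective, and every $(2N+1)$-set contains exactly one member, of size $N+1$. Now fix a set of $2N+3$ points and take complements, within it, of the $(N+1)$-element members it contains. These blocks have size $N+2$ and cover each pair of points exactly once. Each point then lies in exactly two blocks. But a point outside a block lies in at least $N+2$ blocks, a contradiction.

**Corollary 2.** *Consider a sequence of triples with $M\ge N$ and $N/K\to0$. Then*
$$\frac{R^*}{K-M}\to1\quad\Longleftrightarrow\quad\limsup\frac{K-M}{N}\le2.$$
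*If in addition $(K-M)\log(K/N)=o(K)$, then $R^*=(1+o(1))\min\{K-M,2N\}$.*

*Proof.* The last claim follows from Lemma 1 and Theorem 2(b). The implication from right to left follows from Lemma 1. For the other implication, suppose $K-M\ge(2+\varepsilon)N$ along a subsequence. On terms with $K-M\ge2^{15}N$, the ratio is at most $119/120$ by Theorem 2(c). On the other terms, the last claim bounds it by $2/(2+\varepsilon)+o(1)$. ∎

**Remark 3.** We do not determine $R^*$ in general, nor the exact value of $K^*$ for $N\le M\le N+\log(CN)$. We also do not know whether a constant fraction can be saved for all fixed ratios $N/K$ and $M/K$ in the interior of the region $M>N$, $K>M+2N$.

## IV. Linear Coding Scheme

All our schemes come from one construction. Say that a subspace $V\subseteq(\mathbb F^L)^K$ has *gain* $\gamma$, for an integer $\gamma\ge0$, if the following holds. For every $N$-set $W$, there is an $M$-set $S_W$ disjoint from $W$ such that
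$$V(S_W)=\{x\in V:x_{S_W}=0\}$$
has dimension at least $\gamma$ and all its vectors vanish on $W$. Extending the field preserves this property, so assume $|\mathbb F|>\binom KN+1$. Each message consists of $L$ symbols of $\mathbb F$. Put $r=(K-M)L-\gamma$.

**Step 1.** Let $\pi$ be the quotient map from $(\mathbb F^L)^K$ to $(\mathbb F^L)^K/V$. For each $N$-set $W$, let $U_W=\{x:x_{S_W}=0\}$. Then $\dim\pi(U_W)\le r$.

**Step 2.** Fix a linear map $G$ from the quotient to $\mathbb F^r$ that is injective on every $\pi(U_W)$. Such a map exists because a uniformly random $G$ kills a given line with probability $|\mathbb F|^{-r}$. It therefore fails on a given $\pi(U_W)$ with probability less than $1/(|\mathbb F|-1)$, and a union bound applies. The map $E=G\pi$ is public.

**Step 3.** A user with demand $W$ and side information $S$ draws a uniform $N$-set $W'$. It then draws a permutation $\sigma$ of $[K]$ uniformly among those with $\sigma(W')=W$ and $\sigma(S_{W'})=S$. The query is $\sigma$.

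**Step 4.** The server returns $E(X_{\sigma(1)},\dots,X_{\sigma(K)})$.

**Theorem 3.** *If $V$ has gain $\gamma$, this scheme satisfies the Retrieval and Privacy Conditions and has download at most $K-M-\gamma/L$. It is scalar-linear when $L=1$.*

*Proof.* Suppose two relabeled databases give the same answer and agree on $S_{W'}$. Their difference $x$ lies in $U_{W'}$ and satisfies $G\pi x=0$. Hence $\pi x=0$, so $x\in V(S_{W'})$ and $x_{W'}=0$. The relabeled messages on $W'$, which are the demanded ones, are therefore determined.

Given $W$ and $\sigma$, exactly one choice of $(W',S)$ can produce $\sigma$. Thus
$$\Pr(Q=\sigma\mid\mathcal W=W)=\frac1{\binom KN\binom{K-N}M\,N!\,M!\,(K-M-N)!}=\frac1{K!},$$
which proves privacy. The answer consists of $r$ symbols. ∎

**Example 1 revisited.** Each index lies in three members, so Lemma 2 gives $R^*(8,3,2)\le14/3$. We show that every scalar-linear scheme has download at least $5$.

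Suppose some query has an answer matrix of rank at most $4$. By Lemma 1, for every pair $W$ there is a disjoint triple $Z$ such that the columns of $W$ are independent modulo the span of the columns of $Z$. So the columns are eight distinct points of projective $3$-space. Moreover, $Z$ lies on a line skew to the line through $W$. Call a line *rich* if it contains at least three of the eight points. Then no two of the points meet all rich lines, and there are two skew rich lines $\ell,\ell'$.

At most two of the eight points lie off $\ell\cup\ell'$; call them *outer*. Call a rich line a *transversal* if it contains one of the eight points on $\ell$ and one on $\ell'$. A transversal contains an outer point, and each outer point lies on at most one transversal. Any other rich line, apart from $\ell$ and $\ell'$, joins the two outer points and contains one of the eight points on $\ell\cup\ell'$.

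If there were at most two rich lines besides $\ell$ and $\ell'$, a point of $\ell$ and a point of $\ell'$ would meet all rich lines. So there are two transversals and a third line, which joins the outer points and passes through a point $P$ of, say, $\ell$. The plane spanned by this line and $\ell$ contains both transversals. It meets $\ell'$ in a single point $P'$, which must lie on both transversals. Now $P$ and $P'$ meet all five rich lines, a contradiction.

## Appendix

We prove Theorem 2 by constructing subspaces with $L=1$ and applying Theorem 3. Write $\Delta=K-M$.

**Lemma 5.** *Let $n,g\ge1$ with $gn\le K$, and put $s=\lfloor N/g\rfloor$. Let $\mathcal C$ be a linear code of length $n\ge s$ and distance greater than $N$. Suppose that for every $s$-subset $D\subseteq[n]$ there is a set $Z\subseteq[n]\setminus D$ of size $\Delta-N$ such that the codewords supported on $D\cup Z$ vanish on $D$ and form a space of dimension at least $\gamma$. Then some subspace of $\mathbb F^K$ has gain $\gamma$.*

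*Proof.* Place copies of $\mathcal C$ on $g$ disjoint blocks, with zeros elsewhere, and let $V$ be their direct sum. Given $W$, some block contains at most $s$ of its elements. In that block, choose $D$ containing these elements and take the corresponding $Z$. Put $S_W=[K]\setminus(W\cup Z)$, which has size $M$.

A vector of $V(S_W)$ has weight at most $N$ on each other block, so it vanishes there. On the chosen block it is supported on $D\cup Z$, so it vanishes on $D$. Finally, $V(S_W)$ contains all codewords of that block supported on $Z$. ∎

**Lemma 6.** *Let $n\ge s\ge1$ and $w\ge1$ be integers, and put $d=\lceil\log(8n/s)\rceil$. There is a list of at most $d(16s+n/w)$ subsets of $[n]$, each of size at most $w$, with two properties. Each element lies in exactly $d$ of them. Every nonempty set of at most $s$ elements meets one of them in exactly one element.*

*Proof.* Choose $d$ independent uniform maps from $[n]$ to $[16s]$. Fix a set of size $j$, with $2\le j\le s$. If no fiber of a given map meets it exactly once, then at least $j/2$ of its elements repeat an earlier value. This has probability at most $2^j(j/16s)^{j/2}=(j/4s)^{j/2}$. So the probability that some set fails for all $d$ maps is at most
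$$\sum_{j=2}^s\Big[\frac{en}{j}\Big(\frac j{4s}\Big)^{d/2}\Big]^j\le\sum_{j\ge2}\Big[\frac{en}{s}2^{-d}\Big]^j\le\sum_{j\ge2}(e/8)^j<1.$$
Fix a successful choice and cut every fiber into as few pieces of size at most $w$ as possible. ∎

Each set in Lemma 6 defines a *sparse check*, which requires its coordinates to sum to zero. Any set of at most $s$ erasures can be repaired one at a time, using one check per erasure.

*Proof of Theorem 2(a).* Appending zero coordinates preserves the gain, by the argument of Lemma 3(ii). So assume $K=M+2N+1$. Take $n=4N$, $g=\lfloor K/n\rfloor\ge4\log(8N)$ and $s=\lfloor N/g\rfloor$. Let $q$ be a power of two with $4N\le q<8N$, and let $\mathcal R$ be an $[n,n-N,N+1]$ Reed–Solomon code over $\mathbb F_q$. If $s=0$, Lemma 5 applies to $\mathcal R$ with $\gamma=1$.

Suppose $s\ge1$, so that $N\ge12$. Obtain $\mathcal C$ from $\mathcal R$ by imposing $m=2s+1$ independent, uniformly random linear checks. Fix an $s$-set $D$. Each $(N+1)$-set $Z\subseteq[n]\setminus D$ is the support of a word $c_Z\in\mathcal R$, unique up to scaling. Let $\mathcal E_Z$ be the event that the words of $\mathcal C$ supported on $D\cup Z$ are exactly the multiples of $c_Z$.

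The words of $\mathcal R$ supported on $D\cup Z$ form a space of dimension $s+1$. The checks kill $c_Z$ with probability $q^{-m}$. Independently, they are injective on a fixed complement of $c_Z$ in this space with probability at least $1-\eta$, where $\eta=q^{s-m}$. Words with different supports are linearly independent. Hence, for $Z\ne Z'$,
$$q^{-m}(1-\eta)\le\Pr(\mathcal E_Z)\le q^{-m},\qquad\Pr(\mathcal E_Z\cap\mathcal E_{Z'})\le q^{-2m}.$$
Put $\nu=\binom{n-s}{N+1}q^{-m}$. By Cauchy–Schwarz, some $\mathcal E_Z$ occurs with probability at least
$$\frac{\nu^2(1-\eta)^2}{\nu+\nu^2}\ge1-2\eta-\frac1\nu.$$
There are at most $q^s$ sets $D$. Also $\binom{n-s}{N+1}\ge2^{N+1}$ and $q^{3s+1}\le(8N)^{4s}\le2^N$. The probability that some $D$ fails is therefore at most
$$q^s\Big(2\eta+\frac1\nu\Big)\le\frac2q+\frac12<1.$$
So Lemma 5 applies with $\gamma=1$. ∎

*Proof of Theorem 2(b).* We may assume $\Delta\ge2N$, since otherwise the MDS scheme suffices. Take $n=2\Delta$ and $g=\lfloor K/n\rfloor\ge K/(4\Delta)$, so that $s=\lfloor N/g\rfloor\le4N\Delta/K$. Start with an $[n,n-N,N+1]$ Reed–Solomon code. If $s\ge1$, also impose the sparse checks of Lemma 6 with $w=\lfloor\Delta/s\rfloor$. Their number $m$ satisfies
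$$m\le20s\log\frac{32\Delta}{s}\le80\frac{N\Delta}{K}\log\frac{8K}{N},$$
because $x\log(32\Delta/x)$ is increasing for $0<x\le4\Delta$. If $s=0$, put $m=0$.

An $s$-set $D$ is repaired by $s$ checks. Their union $\Gamma$ contains $D$ and has size at most $sw\le\Delta$. Choose $Z\subseteq[n]\setminus\Gamma$ of size $\Delta-N$. A codeword supported on $D\cup Z$ vanishes on $\Gamma\setminus D$, and hence on $D$. Such codewords form a space of dimension at least $\Delta-2N-m$. Lemma 5 and Theorem 3 give download at most $2N+m$. ∎

*Proof of Theorem 2(c).* Apply Lemma 6 with $s=\lfloor\Delta/2^{15}\rfloor\ge N$, $n=2^{10}s$ and $w=52$. Then $d=13$ and there are at most $464s$ checks. They define a code of dimension at least $560s$.

Replace each check $x_1+\dots+x_k=0$ by a chain of equations
$$y_j=y_{j-1}+x_j\quad(1\le j\le k),\qquad y_0=y_k=0,$$
with new coordinates $y_1,\dots,y_{k-1}$. The extended code has the same dimension and length at most $14n$.

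We claim that every nonempty set $I$ of at most $s$ coordinates meets some chain equation exactly once. Choose a chain that meets $I$ and contains at most one original coordinate of $I$. Lemma 6 provides one if $I$ has an original coordinate, and otherwise any chain meeting $I$ will do. If none of the new coordinates of this chain lies in $I$, the claim is immediate. Otherwise, let $y_j$ and $y_{j'}$ be its first and last new coordinates in $I$. Equations $j$ and $j'+1$ are distinct, and each contains exactly one new coordinate of $I$. At least one of them contains no original coordinate of $I$. This proves the claim.

Applying the claim repeatedly, we recover $I$ from at most $2|I|$ coordinates outside $I$.

Now write every coordinate in two positions. This uses at most $28n\le\Delta$ positions of $[K]$. Fill the others with zeros and call the resulting space $V$.

Given $W$, let $I$ be the set of coordinates with both positions in $W$. Recover $I$ from at most $2|I|$ positions outside $W$. Recover each coordinate with exactly one position in $W$ from its other position. Altogether this uses at most $N$ positions outside $W$.

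Extend these positions to an $M$-set $S_W$ disjoint from $W$, taking zero-filled positions first. At least $M-N$ of those lie outside $W$, so $S_W$ contains at most $N$ positions that are not zero-filled. Thus $V(S_W)$ vanishes on $W$ and has dimension at least
$$560s-N\ge559s\ge\frac{559\Delta}{2^{16}}\ge\frac{\Delta}{120}.$$
Theorem 3 completes the proof. ∎
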